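# Unbiased Meta-Policy Gradients Whose Cost and Variance Do Not Depend on the Inner Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based meta-reinforcement learning differentiates through $K$ policy gradient steps, each computed from $N$ trajectories. The standard unbiased estimator of this derivative has variance of order $N$, and the known estimators whose variance decreases with $N$ are biased. We show that this trade-off can be avoided. Our model-free estimator is exactly unbiased, uses $O(K)$ trajectories in expectation, and has variance bounded independently of $N$. It extends to higher derivatives and, for bounded smooth problems, finds an $\varepsilon$-stationary point of the meta-objective with $O(K\varepsilon^{-3})$ trajectories for every $N$.

## 1 Introduction

Model-agnostic meta-learning looks for an initial policy that performs well after a few policy gradient steps on a new task (Finn et al., 2017). In reinforcement learning (RL), the initial policy also determines the data used in those steps. An unbiased meta-gradient must account for this dependence (Al-Shedivat et al., 2018; Stadie et al., 2018). The usual correction multiplies the final return by a sum of $N$ score functions, one per inner trajectory. Collecting more data therefore makes the estimate noisier.

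This paper asks whether unbiasedness must be this expensive. Control variates help in practice (Liu et al., 2019). Fallah et al. (2021) prove convergence with the unbiased estimator, with bounds that grow with $N$. Tang (2022) shows that its variance is $\Theta(N)$, and proposes a linearized estimator with variance $O(1/N)$ and bias $O(N^{-1/2})$. Liu et al. (2022) and Vuorio et al. (2022) study the bias over several inner steps. The tutorial of Beck et al. (2023) describes the resulting choice as a bias–variance trade-off. To our knowledge, it has not been determined whether the trade-off is inherent.

Our expansion of the meta-gradient resembles the analysis of REINFORCE for the linear-quadratic regulator (LQR) by Preiss et al. (2019). They dominate the estimator by a polynomial with nonnegative coefficients, sum the coefficients by setting every variable to one, and then bound the monomials separately. We use this method to check our moment condition for LQR tasks. The meta-gradient itself can be written as a polynomial in two expectation operators, with nonnegative coefficients whose sum does not involve $N$. It is then enough to draw one monomial and estimate it cheaply.

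For that last step we use randomized multilevel Monte Carlo with split batches (Giles, 2008; Rhee and Glynn, 2015; Blanchet and Glynn, 2015). Hu et al. (2021) and Goda and Kitade (2023) apply multilevel methods to nested objectives of the kind found in supervised meta-learning. There the data distribution does not depend on the parameter, so different levels can share samples. In RL, different levels follow different policies, and we must couple their trajectories without a model.

Our main contribution is summarized below for one task and $K=1$.

| Estimator | Bias | Variance | Trajectories |
|---|---|---|---|
| Score function | $0$ | $\Theta(N)$ | $\Theta(N)$ |
| Linearized (Tang, 2022) | $O(N^{-1/2})$ | $O(1/N)$ | $\Theta(N)$ |
| Theorem 1 | $0$ | $O(1)$ | $O(1)$ expected |
| Theorem 1, mean of $N$ copies | $0$ | $O(1/N)$ | $O(N)$ expected |

For unbiased estimation, the product of cost and variance falls from order $N^2$ to order one, which we show is optimal. The theorem covers any number of inner steps. It also allows Gaussian policies and unbounded rewards, including LQR tasks.

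## 2 Problem setting

We first define the meta-objective, the standard estimator and our regularity condition. Vectors and tensors carry the Euclidean norm, and linear maps between them carry the operator norm. We write $\|X\|_q=(\mathbb E\|X\|^q)^{1/q}$. The symbols $D$, $\nabla$ and $\partial_v$ denote the derivative, gradient and directional derivative in the policy parameter.

**Meta-RL problem statement.** A task is a finite-horizon decision process drawn from an unknown distribution. A trajectory $\tau$ records states, actions and rewards, and has return $R(\tau)$. Under the policy $\pi_\theta$ it has density

$$
p_\theta(\tau)=e^{\ell(\theta,\tau)},\qquad \ell(\theta,\tau)=\sum_{t=1}^H\log\pi_\theta(a_t\mid s_t),
$$

with respect to a measure that depends on the task but not on $\theta$. The learner knows $\ell$. It can draw tasks and run any policy in a drawn task. It has no model and no control over the environment's randomness.

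For a given task, let $J(\theta)=\mathbb E_\theta R$. The REINFORCE direction is $\phi(\theta,\tau)=R(\tau)\nabla\ell(\theta,\tau)$, with mean $h(\theta)=\nabla J(\theta)$. Starting from $\theta_0=\theta$, the inner loop is

$$
\theta_{k+1}=\theta_k+\frac{\eta}{N}\sum_{i=1}^N\phi(\theta_k,\tau_{k,i}),\qquad \tau_{k,i}\overset{\text{iid}}{\sim}p_{\theta_k},\qquad 0\le k<K.
$$

The meta-objective is $F_N(\theta)=\mathbb E\,J(\theta_K)$, averaged over the task and the inner loop. We also allow $N=\infty$, meaning the exact update $\theta_{k+1}=\theta_k+\eta h(\theta_k)$.

**The standard estimator.** Write $\phi_i=\phi(\theta,\tau_i)$ and $\ell_i=\ell(\theta,\tau_i)$. For $K=1$,

$$
\nabla F_N(\theta)=\mathbb E\left[\Big(I+\frac\eta N\sum_{i=1}^N D\phi_i\Big)^{\!\top}\nabla J(\theta_1)+J(\theta_1)\sum_{i=1}^N\nabla\ell_i\right].\tag{1}
$$

The standard estimator samples this expression. Its second term causes the growth in variance.

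**Regularity.** The problem has an *envelope of order $n$* if $\ell$ is $C^n$ in $\theta$ and there are $c\ge0$ and $W(\tau)\ge1$ such that

$$
|R(\tau)|\le W(\tau),\qquad \|D^i\ell(\theta,\tau)\|\le W(\tau)(1+\|\theta\|)^c\quad(1\le i\le n).
$$

We require each moment $\mathbb E_\theta W^q$ to be bounded by a polynomial in $\|\theta\|$, uniformly over tasks.

The *bounded case* is $c=0$ with $W$ constant. Softmax-linear policies with bounded features and rewards are in this case for every $n$. The usual assumptions of bounded rewards, bounded scores and bounded Lipschitz Hessians (Fallah et al., 2021) are essentially the bounded case with $n=3$.

## 3 Main result: Unbiased estimation at a cost independent of $N$

We state the result for derivatives of any order $r$. The meta-gradient is the case $r=1$.

**Theorem 1.** *Let $r,K\ge1$, $\eta K\le T$ and $N\in\{1,2,\dots,\infty\}$. Suppose there is an envelope of order $r+3$. The procedure in Appendix A.2 returns an estimate $\hat g$ with*

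$$
\mathbb E\,\hat g=D^rF_N(\theta),\qquad \mathbb E\|\hat g\|^2\le C,\qquad \mathbb E[\text{number of trajectories}]\le C_rK.
$$

*Here $C_r$ depends only on $r$, and $C$ does not depend on $N$. In the bounded case, $C$ depends only on $r$, $T$ and $W$.*

*If the envelope has only order $r+2$ and $N$ is finite, a variant of the procedure is unbiased and satisfies both bounds with an additional factor $\log(2N)$.*

*Proof sketch.*

1. For each score in (1), subtract the value of the update that omits that trajectory. This is a leave-one-out baseline, as in Mnih and Rezende (2016). Writing the difference as an integral produces a factor $\eta/N$, which cancels the $N$ terms of the sum.
2. Iterate to obtain $\nabla F_N=(\mathcal P+\eta\mathcal Q)^K\nabla J$ for each task. Here $\mathcal P$ performs an ordinary inner step, and $\mathcal Q$ performs a step with one trajectory singled out. The coefficients sum to $(1+\eta)^K\le e^T$.
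3. Draw a monomial with probability proportional to its coefficient. Express its value as a telescoping sum over batch sizes that double.
4. Estimate each difference with one chain of batch size $m$ and two chains of batch size about $m/2$. Coupling their trajectories gives a second moment of $O(m^{-3/2})$ at cost $O(Km)$.
5. Choose one batch size at random, with probability of order $m^{-5/4}$. The series for the cost and the second moment then both converge.

Appendix A gives the full proof.

Averaging independent copies gives variance $O(K/B)$ from an expected budget of $B\ge C_rK$ trajectories. This includes the noise from sampling tasks. The dependence on $B$ cannot be improved, even with a single task and even if bias is allowed.

**Theorem 2.** *Let $\eta K\le1/20$, $B\ge1$ and $N\in\{1,2,\dots,\infty\}$. There are two single-task problems, with bounded envelopes of every order whose constants do not depend on $B$, $N$ or $K$, such that the following holds. Any estimator that uses at most $B$ trajectories in expectation has mean squared error at least $1/(256B)$ for $\nabla F_N(0)$ on one of them.*

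The proof is in Appendix B. For fixed $K$, the two theorems agree up to a constant, uniformly in $N$. They leave a gap of a factor $K$.

## 4 Examples and consequences

**Effect of $N$.** Take $a\sim\mathcal N(\theta,1)$, $R=-a^2$ and $K=1$. Then $\phi$ has mean $-2\theta$ and variance $\theta^4+14\theta^2+15$, so

$$
F_N(\theta)=-1-(1-2\eta)^2\theta^2-\frac{\eta^2}{N}(\theta^4+14\theta^2+15).
$$

Changing the batch size therefore changes the objective. At $\eta=1/2$, the function $F_\infty$ is constant, and the whole meta-gradient comes from the finite batch.

**Effect of a baseline.** Take instead $R=a$ and $\theta=0$, and suppose $J(\theta)=\theta$ is known exactly. With a constant baseline $\beta$, the second term of (1) becomes $(\sum_i a_i)(\frac\eta N\sum_i a_i^2-\beta)$. It has mean zero and variance

$$
N\,\mathbb E\Big(\frac\eta N\chi^2_{N+2}-\beta\Big)^2\ \ge\ 2\eta^2.
$$

For $\beta=0$ the variance is $\eta^2(N+2)(N+4)/N$. Even the best constant baseline leaves variance of order one at a cost of $N$ trajectories.

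**LQR tasks.** Consider linear dynamics, Gaussian noise and quadratic rewards, with parameters bounded uniformly over tasks. Let $a_t=\theta s_t+\epsilon_t$, where $\epsilon_t$ is Gaussian with a fixed nonsingular covariance. Then $\ell$ is quadratic in $\theta$, and the derivative bounds hold with $c=1$ and

$$
W=C\Big(1+\sum_t\|s_t\|^2+\sum_t\|a_t\|^2\Big).
$$

The moment condition follows by the argument of Preiss et al. (2019). Unrolling the dynamics bounds $W^q$, for integer $q$, by a polynomial of degree $2q$ in the norms of standard Gaussian vectors. Its coefficients are nonnegative, their sum is at most a polynomial in $\|\theta\|$, and each monomial has a finite mean. Thus Theorem 1 applies for every $r$, whether or not the inner iterates stabilize the system.

### 4.1 Convergence of the outer loop

The case $r=2$ of Theorem 1 shows that $F_N$ is smooth uniformly in $N$. It also lets us use the Hessian-aided recursion of Shen et al. (2019).

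**Corollary 3.** *Suppose there is a bounded envelope of order five, and $\eta K\le T$. For every $N\in\{1,2,\dots,\infty\}$ and $\varepsilon\in(0,1)$, one can find $\hat\theta$ with $\mathbb E\|\nabla F_N(\hat\theta)\|\le\varepsilon$ using at most $CK\varepsilon^{-3}$ trajectories in expectation. The constant depends only on $T$ and $W$.*

The proof is in Appendix C. The exponent is that of variance-reduced policy gradient without an inner loop, which Paczolay et al. (2026) show is optimal in a black-box model of policy optimization.

## 5 Discussion

An unbiased meta-gradient need not become noisier or more expensive as the inner batch grows. For a fixed number of steps, it can be estimated at the ordinary Monte Carlo rate, usually without running a full inner batch.

The cost bound holds in expectation, and occasional calls are much more expensive than average. The constants grow exponentially with $\eta K$ in the bounded case, and can grow faster with $K$ for unbounded problems. We have not tested the estimator numerically. It remains open whether the factor $K$ is necessary, and whether the logarithms can be removed under the weaker envelope.

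## A Proof of Theorem 1

The estimator first draws one task. We condition on that task throughout. All bounds are uniform over tasks and locally uniform in $\theta$, so averaging over tasks preserves them and commutes with differentiation.

We use the score identity

$$
\partial_v\mathbb E_\theta\psi=\mathbb E_\theta[\partial_v\psi+\psi\,\partial_v\ell].
$$

It holds when $\psi$ is $C^1$ in $\theta$ and both $\psi$ and $D\psi$ are bounded by a constant times a power of $W(\tau)(1+\|\theta\|)$. Indeed, Fubini's theorem gives the integrated identity along any segment. The right side is continuous in $\theta$ by Scheffé's lemma and the moment bounds on $W$. The same argument applies to finitely many independent trajectories. In particular, $\mathbb E_\theta\nabla\ell=0$.

### A.1 Expanding the derivative

For $0\le b\le N$, $u\in[0,1]^b$ and independent $\tau_i\sim p_\theta$, define

$$
\Theta(u)=\theta+\frac\eta N\Big(\sum_{i\le b}u_i\phi_i+\sum_{b<i\le N}\phi_i\Big).
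$$

When $N=\infty$, set $\Theta(u)=\theta+\eta h(\theta)$ and read $1/N$ as zero.

A *marked operator with $b$ slots* has the form

$$
(\mathcal Qf)(\theta)=\mathbb E\big[\Psi(\theta,\tau_1,\dots,\tau_b,\alpha)\,f(\Theta(u))\big].
$$

The auxiliary variable $\alpha$ determines $u$. It is independent of the trajectories and has a known law that does not involve $\theta$.

The *kernel* $\Psi$ is a linear map built by sums, tensor products and contractions from the quantities $R(\tau_i)$ and $D\ell_i,\dots,D^n\ell_i$, for $i\le b$. We call $n$ its order. Its coefficients may depend on $\alpha$, $\eta$ and $N$. The number of terms, their degrees and their coefficients must be bounded in terms of $r$ and $T$ only.

If $b<N$, we can add a slot by setting $u_{b+1}=1$. A sum of two marked operators is marked: choose one by a fair coin and double its kernel. The ordinary inner step $\mathcal P$ is the case $b=0$, $\Psi=I$, and $F_N=\mathcal P^KJ$.

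**Lemma 4.** *Let $f$ be $C^1$, with $f$ and $Df$ of polynomial growth. Suppose the order of the envelope is at least two and exceeds that of $\Psi$. If $U$ is an independent uniform variable on $[0,1]$, then*

$$
\begin{aligned}
\partial_v(\mathcal Qf)={}&\mathbb E\Big[\Big(\partial_v\Psi+\Psi\sum_{i\le b}\partial_v\ell_i\Big)f(\Theta(u))\Big]\\
&+\mathbb E\Big[\Psi\,Df(\Theta(u))\Big[v+\frac\eta N\sum_{i\le b}u_i\partial_v\phi_i\Big]\Big]\\
&+\eta\Big(1-\frac bN\Big)\mathbb E\Big[\Psi\,Df(\Theta(u))[\partial_v\phi_{b+1}]+(\partial_v\ell_{b+1})\,\Psi\,Df(\Theta(u,U))[\phi_{b+1}]\Big].
\end{aligned}
$$

*The last line is absent when $b=N$.*

*Proof.* Let $N$ be finite, and apply the score identity and the chain rule. The trajectories with $i>b$ are exchangeable and do not enter $\Psi$. This gives every displayed term except the final one, in whose place we obtain

$$
(N-b)\,\mathbb E\big[(\partial_v\ell_{b+1})\,\Psi f(\Theta(u,1))\big].
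$$

The quantity $\Psi f(\Theta(u,0))$ is independent of $\tau_{b+1}$, and the score has mean zero. We may therefore replace $f(\Theta(u,1))$ by

$$
f(\Theta(u,1))-f(\Theta(u,0))=\frac\eta N\int_0^1Df(\Theta(u,t))[\phi_{b+1}]\,dt.
$$

This gives the final term. For $N=\infty$, use the chain rule and $\partial_vh=\mathbb E_\theta[\partial_v\phi+\phi\,\partial_v\ell]$. ∎

For scalar $f$, applying the lemma to $\mathcal P$ gives

$$
\nabla(\mathcal Pf)=(\mathcal P+\eta\mathcal Q)\nabla f,\qquad
\mathcal QG=\mathbb E\big[D\phi_1^\top G(\Theta(1))+\nabla\ell_1\,\phi_1^\top G(\Theta(U))\big].\tag{2}
$$

For higher derivatives, write $\mathcal D_rf=(f,Df,\dots,D^rf)$.

**Lemma 5.** *There is a marked operator $\mathcal Q_r$, with $\min(r,N)$ slots and order at most $r+1$, such that*

$$
\mathcal D_r(\mathcal Pf)=(\mathcal P+\eta\mathcal Q_r)\mathcal D_rf
$$

*whenever $f$ is $C^r$ and $\mathcal D_rf$ has polynomial growth.*

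*Proof.* Start with $\mathcal Q_0=0$. Given the identity for $r$, differentiate it using Lemma 4.

The derivative of $\mathcal P\mathcal D_rf$ is $\mathcal PD\mathcal D_rf$ plus $\eta$ times a marked operator, with one slot and order two, applied to $D\mathcal D_rf$. The derivative of $\mathcal Q_r\mathcal D_rf$ is a sum of marked operators applied to $\mathcal D_rf$ and $D\mathcal D_rf$. These have at most one more slot and order at most $r+2$. Their coefficients remain bounded because $\eta\le T$ and $b/N\le1$.

Both $\mathcal D_rf$ and $D\mathcal D_rf$ consist of components of $\mathcal D_{r+1}f$. Appending the highest derivative to the identity for $r$ gives the identity for $r+1$. ∎

Marked operators preserve polynomial growth, so we can iterate:

$$
\mathcal D_rF_N=(\mathcal P+\eta\mathcal Q_r)^K\,\mathcal D_rJ.\tag{3}
$$

Also $\mathcal D_rJ(\theta)=\mathbb E_\theta\psi(\theta,\tau)$, where $\psi=Re^{-\ell}\,\mathcal D_re^{\ell}$ is a vector-valued kernel of order $r$.

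### A.2 The estimator

Set $b=\min(r,N)$.

**Drawing a monomial.** Mark each step $k<K$ independently with probability $\eta/(1+\eta)$. At a marked step, draw the auxiliary variable of $\mathcal Q_r$, which fixes a kernel $\Psi_k$ and weights $u_k$. At other steps, set $u_k=(1,\dots,1)$. Step $K$ is always marked, with $\Psi_K=\psi$ evaluated on the first trajectory of that step. Let $S$ be the set of marked steps.

**A chain of size $m$.** Start at $\theta_0=\theta$. At step $k<K$, draw $b$ *reserved* trajectories $\tau_{k,i}$ and $m$ *ordinary* trajectories $\bar\tau_{k,i}$, independently from $p_{\theta_k}$. Update

$$
\theta_{k+1}=\theta_k+\frac\eta N\sum_{i\le b}u_{k,i}\phi(\theta_k,\tau_{k,i})+\eta\Big(1-\frac bN\Big)\frac1m\sum_{i\le m}\phi(\theta_k,\bar\tau_{k,i}).\tag{4}
$$

At step $K$, draw only the reserved trajectories. Define

$$
Y_m=\prod_{k\in S}\Psi_k(\theta_k,\tau_{k,1},\dots,\tau_{k,b}),
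$$

with time increasing from left to right. Expanding (3) shows that, for $b<N<\infty$,

$$
(1+\eta)^K\,\mathbb E\,Y_{N-b}=\mathcal D_rF_N(\theta).\tag{5}
$$

If $N=b$, the last term of (4) vanishes, and (5) holds with $Y_1$ in place of $Y_{N-b}$.

**Coupling two policies.** We use the standard maximal coupling by rejection (see Jacob et al., 2020). Given $\tau\sim p$, set $\tilde\tau=\tau$ with probability $\min\{1,\tilde p(\tau)/p(\tau)\}$. Otherwise, draw candidates from $\tilde p$, accepting each with probability $(1-p/\tilde p)_+$, and let $\tilde\tau$ be the first one accepted.

On the event that $\tau$ is not kept, $\tau$ and $\tilde\tau$ have subprobability densities $(p-\tilde p)_+$ and $(\tilde p-p)_+$. Hence $\tilde\tau\sim\tilde p$. The probability of entering the loop equals the acceptance probability of one candidate, so the expected number of extra trajectories is at most one. For two policies in the same task, the density ratio is computable from $\ell$.

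**Three coupled chains.** For $m\ge2$, put $n=\lfloor m/2\rfloor$. Run chains $x\in\{0,+,-\}$ of sizes $m,n,n$, with the same marks and auxiliary variables. Each follows (4), with trajectories supplied as follows.

- Chain $0$ draws its ordinary trajectories. Couple the first $n$ to the policy of chain $+$ and the next $n$ to that of chain $-$, independently across pairs.
- At an unmarked step, each chain draws its own reserved trajectories.
- At a marked step, all three chains use one reserved tuple, drawn from $\frac13\sum_xp_{\theta_k^x}^{\otimes b}$.

Reserved and ordinary draws are independent given the past. At a marked step, chain $x$ receives the mixture importance weight (Veach and Guibas, 1995)

$$
w_k^x=\frac{3e^{L_k^x}}{\sum_ye^{L_k^y}}\le3,\qquad L_k^x=\sum_{i\le b}\ell(\theta_k^x,\tau_{k,i}).
$$

Let $Y^x=\prod_{k\in S}w_k^x\Psi_k(\theta_k^x,\tau_{k,1},\dots,\tau_{k,b})$ and $\Delta(m)=Y^0-\frac12(Y^++Y^-)$.

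Given the past of all three chains, the weighted law of the new trajectories of chain $x$ is a product of copies of $p_{\theta_k^x}$. Backward induction on $k$ shows that $Y^x$ has the same mean as the output of a single chain of its size. Thus

$$
\mathbb E\,\Delta(m)=\mathbb E\,Y_m-\mathbb E\,Y_{\lfloor m/2\rfloor}.\tag{6}
$$

**Drawing a level.** For $b<N<\infty$, put

$$
j_*=\lfloor\log_2(N-b)\rfloor,\qquad m_j=\lfloor(N-b)2^{j-j_*}\rfloor\quad(0\le j\le j_*).
$$

For $N=b$, put $j_*=0$ and $m_0=1$. For $N=\infty$, put $j_*=\infty$ and $m_j=2^j$. In every case,

$$
m_0=1,\qquad m_{j-1}=\lfloor m_j/2\rfloor,\qquad 2^j\le m_j<2^{j+1}.
$$

Let $\Delta_0=Y_1$, and $\Delta_j=\Delta(m_j)$ for $j\ge1$. Draw one level $j$ with probability $\omega_j\propto2^{-5j/4}$. The output $\hat g$ is the order-$r$ component of

$$
(1+\eta)^K\Delta_j/\omega_j.
$$

### A.3 Bounding the distance between the chains

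Fix a level with $m\ge2$, so that $m\le N$. Condition on the marks and auxiliary variables. Define

$$
d_k=\|\theta_k^+-\theta_k^0\|+\|\theta_k^--\theta_k^0\|,\qquad e_k=\big\|\theta_k^0-\tfrac12(\theta_k^++\theta_k^-)\big\|,
$$

and $\vartheta_k=1+\max_x\|\theta_k^x\|$. Write $\|\cdot\|_{q\mid k}$ for the $L^q$ norm conditional on the past at step $k$.

The symbol $\Lambda_k$ stands for $C\vartheta_k^C$, where $C$ may depend on $q$ and change between lines, but does not depend on $m$ or $N$. In the bounded case, $\Lambda_k$ stands for a constant. By (4), $\|\vartheta_{k+1}\|_{q\mid k}\le\vartheta_k+\eta\Lambda_k$. Induction shows that every moment of $\Lambda_k$ is bounded independently of $m$ and $N$. The same holds for a single chain.

**Lemma 6.** *For every $q\ge2$ and $k\le K$,*

$$
\|d_k\|_q\le Cm^{-1/2},\qquad \|e_k\|_q\le Cm^{-3/4}.
$$

*The constant does not depend on $m$, $N$, the marks or the auxiliary variables. In the bounded case it depends only on $q,r,T,W$.*

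*Proof.* We use Rosenthal's inequality (see Pinelis, 1994). For independent centered vectors $Z_i$ in a Hilbert space and $q\ge2$, it states that

$$
\Big\|\sum_iZ_i\Big\|_q\le C_q\Big[\Big(\sum_i\mathbb E\|Z_i\|^2\Big)^{1/2}+\Big(\sum_i\mathbb E\|Z_i\|^q\Big)^{1/q}\Big].\tag{7}
$$

Write the updates as

$$
\theta_{k+1}^x=\theta_k^x+\eta(1-b/N)\big(h(\theta_k^x)+\zeta^x\big)+\eta\rho^x.
$$

Here $\zeta^x$ is the centered average of $\phi$ over the coupled trajectories of chain $x$. There are $2n$ of them for chain $0$ and $n$ for each other chain. The remainder $\rho^x$ contains the reserved terms and, when $m$ is odd, the correction for the one unpaired trajectory. By $1/N\le1/m$ and (7),

$$
\|\rho^x\|_{q\mid k}\le\Lambda_k/m,\qquad \|\zeta^x\|_{q\mid k}\le\Lambda_km^{-1/2}.
$$

For a coupled pair, put $Z=\phi(\theta_k^0,\tau)-\phi(\theta_k^\pm,\tilde\tau)$. We claim that

$$
\|Z\|_{q\mid k}^q\le\Lambda_kd_k.\tag{8}
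$$

When $\tau$ is kept, bound one factor of $\|Z\|^q$ by the mean value theorem and the remaining factors by the envelope. When it is not kept, use the two subprobability densities of the coupling. For each fixed power $a$, integrating $\nabla p_\theta=p_\theta\nabla\ell$ along the segment between the parameters gives

$$
\int W^a\,|p_{\theta_k^0}-p_{\theta_k^\pm}|\le d_k\sup_{\theta\in[\theta_k^0,\theta_k^\pm]}\mathbb E_\theta\big[W^a\|\nabla\ell\|\big]\le\Lambda_kd_k.
$$

This proves (8).

The vector $\zeta^0-\frac12(\zeta^++\zeta^-)$ is the average of $2n$ conditionally independent centered variables of the form $Z-\mathbb E[Z\mid\text{past}]$. By (7), (8) and $t^{1/q}\le1+t^{1/2}$,

$$
\big\|\zeta^0-\tfrac12(\zeta^++\zeta^-)\big\|_{q\mid k}\le\Lambda_k\big(\sqrt{d_k/m}+1/m\big).
$$

The first two derivatives of $h$ are bounded by $\Lambda_k$ on the relevant segments. Taylor's theorem therefore gives

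$$
\|h(\theta_k^\pm)-h(\theta_k^0)\|\le\Lambda_kd_k,\qquad
\big\|h(\theta_k^0)-\tfrac12\big(h(\theta_k^+)+h(\theta_k^-)\big)\big\|\le\Lambda_k(e_k+d_k^2).
$$

Combining these estimates yields

$$
\begin{aligned}
\|d_{k+1}\|_q&\le\|d_k\|_q+\eta\big\|\Lambda_k(d_k+m^{-1/2})\big\|_q,\\
\|e_{k+1}\|_q&\le\|e_k\|_q+\eta\big\|\Lambda_k\big(e_k+d_k^2+\sqrt{d_k/m}+1/m\big)\big\|_q,
\end{aligned}
$$

with $d_0=e_0=0$.

In the bounded case, $\Lambda_k$ is constant and $(1+C\eta)^K\le e^{CT}$. The first recursion gives $\|d_k\|_q\le Cm^{-1/2}$ for every $q$. The second then becomes

$$
\|e_{k+1}\|_q\le(1+C\eta)\|e_k\|_q+C\eta m^{-3/4},
$$

which proves the claim. In the general case, use $\|\Lambda_kX\|_q\le\|\Lambda_k\|_{2q}\|X\|_{2q}$ and induct on $k$ for all $q$ simultaneously. ∎

### A.4 Bounding one monomial

To a triple $X=(X^0,X^+,X^-)$ associate the polynomial

$$
M_X(z)=\max_x\|X^x\|+z\max_\pm\|X^\pm-X^0\|+z^2\big\|X^0-\tfrac12(X^++X^-)\big\|.
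$$

Its coefficients are nonnegative. Write $\preceq$ for coefficientwise inequality. For products taken chain by chain,

$$
M_{XY}\preceq M_XM_Y.\tag{9}
$$

The constant coefficient is immediate. For the linear coefficient, use

$$
X^\pm Y^\pm-X^0Y^0=(X^\pm-X^0)Y^\pm+X^0(Y^\pm-Y^0).
$$

For the quadratic coefficient, substitute $Y^\pm=Y^0+(Y^\pm-Y^0)$ in the first term on the right and average over the two signs.

At a marked step, let $\Xi_k=C\big(\vartheta_k\prod_{i\le b}W(\tau_{k,i})\big)^C$ for a sufficiently large $C$. All its moments are bounded independently of $m$ and $N$. In the bounded case, take instead a constant $\Xi_k=\Xi\ge1$.

The kernels have order at most $r+1$, and the envelope has order $r+3$. Hence Taylor's theorem gives

$$
M_{\Psi_k}(z)\preceq\Xi_k\big(1+d_kz+(e_k+d_k^2)z^2\big).\tag{10}
$$

The weights satisfy the same bound after enlarging $\Xi_k$. To see this, put $\delta_\pm=L_k^\pm-L_k^0$. Taylor's theorem gives

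$$
|\delta_\pm|\le\Xi_kd_k,\qquad |\delta_++\delta_-|\le\Xi_k(e_k+d_k^2).
$$

Since $|e^\delta-1|\le|\delta|\max(1,e^\delta)$ and $|e^\delta-1-\delta|\le\frac12\delta^2\max(1,e^\delta)$,

$$
|w_k^\pm-w_k^0|\le3|\delta_\pm|,\qquad
\big|w_k^0-\tfrac12(w_k^++w_k^-)\big|\le\tfrac32|\delta_++\delta_-|+\tfrac34(\delta_+^2+\delta_-^2).
$$

By (9), the product $w_k\Psi_k$ also satisfies (10), after one further enlargement of $\Xi_k$. Multiplying over $k\in S$ and reading off the coefficient of $z^2$ gives

$$
\|\Delta(m)\|\le\Big(\prod_{k\in S}\Xi_k\Big)\Big[\sum_{k\in S}e_k+\Big(\sum_{k\in S}d_k\Big)^2\Big].\tag{11}
$$

At level zero we simply have $\|\Delta_0\|\le\prod_{k\in S}\Xi_k$.

### A.5 Combining bounds

**Second moment.** In the bounded case, (11) and Lemma 6 give

$$
\mathbb E\big[\|\Delta_j\|^2\mid S\big]\le C|S|^4\,\Xi^{2|S|}\,2^{-3j/2}\le C\gamma^{|S|}2^{-3j/2},\qquad \gamma=16\Xi^2.
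$$

Summing over the monomials gives

$$
(1+\eta)^{2K}\,\mathbb E\gamma^{|S|}=\gamma(1+\eta)^K(1+\eta\gamma)^K\le\gamma e^{T(1+\gamma)}.
$$

Thus $(1+\eta)^{2K}\mathbb E\|\Delta_j\|^2\le C2^{-3j/2}$, with $C$ depending only on $r,T,W$. In the general case, Hölder's inequality in (11) gives the same bound with a constant independent of $N$ and $j$. Therefore

$$
\mathbb E\|\hat g\|^2\le C\sum_j\frac{2^{-3j/2}}{\omega_j}\le C'\sum_{j\ge0}2^{-j/4}<\infty.
$$

**Cost.** One step at level $j$ uses at most $2m_j+3r$ trajectories in expectation. The total expected cost is at most

$$
(K+1)\sum_j\omega_j(2m_j+3r)\le C_rK.
$$

**Unbiasedness.** For finite $N$, the means in (6) telescope, and (5) completes the argument.

For $N=\infty$, the series of means converges absolutely by the second-moment bound. It remains to identify $\lim_m\mathbb E\,Y_m$. The reserved trajectories do not affect (4). By induction and Chebyshev's inequality, the iterates converge in probability to those of the exact inner loop.

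Given the iterates and marks, the mean of $Y_m$ is the ordered product of the mean kernels, which are continuous in $\theta$. These conditional means have uniformly bounded second moments, so we may pass to the limit. By (3), $(1+\eta)^K\mathbb E\,Y_m\to\mathcal D_rF_\infty(\theta)$.

**The weaker envelope.** With order $r+2$, Lemma 5, the bound on $d_k$, and the constant and linear coefficients in (10) remain valid. They give

$$
\|\Delta(m)\|\le\Big(\prod_{k\in S}\Xi_k\Big)\sum_{k\in S}d_k,
$$

and hence $(1+\eta)^{2K}\mathbb E\|\Delta_j\|^2\le C2^{-j}$. Choose $\omega_j\propto2^{-j}$. Each of the $O(\log(2N))$ levels then contributes $O(1)$ to the second moment and $O(K)$ to the cost. ∎

## B Proof of Theorem 2

Consider one decision with actions $a\in\{-1,1\}$ and policy $\pi_\theta(a)=e^{\theta a}/(2\cosh\theta)$. The reward lies in $\{-1,1\}$ and has conditional mean $\lambda a$. Each derivative of $\ell$ is bounded, and $J(\theta)=\lambda\tanh\theta$. We compare $\lambda=0$ with $\lambda=1/(2\sqrt B)$.

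### B.1 Lower bounding the difference between the gradients

For $\lambda=0$, the objective is identically zero. For the other problem, $|\ell'|\le2$, $|\phi|\le2$ and $|\phi'|\le1$. The operator $\mathcal Q$ in (2) therefore has norm at most $5$ on bounded functions, while $\mathcal P$ has norm one.

Starting at zero, $|\theta_K|\le2\eta K\le1/10$. Expand $F_N'=(\mathcal P+\eta\mathcal Q)^KJ'$ and separate the monomial $\mathcal P^K$. Since $|J'|\le\lambda$,

$$
F_N'(0)\ge\lambda\Big[\operatorname{sech}^2(1/10)-\big((1+5\eta)^K-1\big)\Big]\ge\lambda\big[0.99-(e^{1/4}-1)\big]\ge\frac\lambda2.
$$

### B.2 Combining

For either action, the Kullback–Leibler divergence of the first reward law from the second is $-\frac12\log(1-\lambda^2)\le\lambda^2$. By the chain rule for adaptively stopped experiments, the divergence between the complete observations is at most $B\lambda^2=1/4$. Pinsker's inequality bounds their total variation distance by $1/2$.

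On one of the two problems, any estimator therefore has error at least $\lambda/4$ with probability at least $1/4$. Its mean squared error is at least $\lambda^2/64=1/(256B)$. ∎

## C Proof of Corollary 3

Let $G^2$ bound the second moments in Theorem 1 for $r=1,2$. Then $\|D^2F_N\|\le G$ everywhere, and $|F_N|\le W$. Set $q=\lceil(2W+4G)/\varepsilon\rceil$.

Starting from any $x_0$, construct $v_t$ for $0\le t<q^2$ as follows.

- If $q$ divides $t$, let $v_t$ be the mean of $q^2$ independent gradient estimates at $x_t$.
- Otherwise, add to $v_{t-1}$ the mean of $q$ independent terms $\hat H(x_t-x_{t-1})$. Each $\hat H$ is a Hessian estimate at a uniformly random point of the segment $[x_{t-1},x_t]$.

Set $x_{t+1}=x_t+v_t/(q\|v_t\|)$, using any unit direction if $v_t=0$.

Each increment is conditionally unbiased for $\nabla F_N(x_t)-\nabla F_N(x_{t-1})$, with variance at most $G^2/q^3$. The errors since the last reset form a martingale, so

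$$
\mathbb E\|v_t-\nabla F_N(x_t)\|^2\le2G^2/q^2.
$$

Smoothness gives

$$
F_N(x_{t+1})-F_N(x_t)\ge\frac{\|\nabla F_N(x_t)\|-2\|v_t-\nabla F_N(x_t)\|}{q}-\frac{G}{2q^2}.
$$

Sum over $t$ and take expectations. For $\hat\theta$ chosen uniformly from $x_0,\dots,x_{q^2-1}$, we obtain

$$
\mathbb E\|\nabla F_N(\hat\theta)\|\le\frac{2W+4G}{q}\le\varepsilon.
$$

The procedure makes at most $2q^3$ calls to the estimator, each using $O(K)$ trajectories in expectation. ∎
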